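\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\sg}{\mathsf g}
\newcommand{\sy}{\mathsf y}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Exact Phase Retrieval of Random Signals from Three Chirp Masks and Other Incoherent Group Frames}
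\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a Gaussian random signal $x\in\C^n$ from noiseless intensities $y_k=|a_k^*x|^2$, $k=1,\dots,m$, when the vectors $a_k$ are deterministic. We prove that for odd $n$ the three diffraction patterns given by the masks $1$ and $e^{\pm2\pi\imath j^2/n}$ suffice. With probability $1-O(n^{-10})$, a randomized algorithm converges linearly to $x$ up to a global phase, and it reaches relative error $\varepsilon$ in $O(n\log n\log(n/\varepsilon))$ operations. With two unimodular masks, almost every signal has the same data as an inequivalent one. The result is a special case of a theorem on unit-norm frames that are unions of tight group orbits, have coherence at most $n^{-1/2}\operatorname{polylog}n$, and satisfy two spectral conditions on the entrywise squares of the Gram matrix. For these frames, exact recovery holds at every fixed ratio $m/n$ above the message-passing threshold $\delta_*$ of Haar random matrices. Numerically $\delta_*\approx2.265$, and we prove $\delta_*<2.43$. The proof combines a state evolution for deterministic matrices over a growing number of steps with a one-sided restricted lower bound that takes the place of near isometry.
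\end{abstract}

\section{Introduction}
We consider the reconstruction of $x\in\C^n$ from the quadratic equations
\begin{equation}\label{eq:pr}
y_k=|a_k^*x|^2,\qquad k=1,\dots,m,
\end{equation}
in which the $y_k$ and $a_k$ are given. This is the phase retrieval problem of diffraction imaging, wavefront sensing and pure-state tomography. In these applications the $a_k$ are fixed by an instrument, and they usually come from a few masked Fourier transforms.

Most guarantees concern Gaussian vectors $a_k$. Examples are PhaseLift \cite{CSV}, Wirtinger flow and its truncated forms \cite{WF,TWF,TAF}, and the weighted Riemannian gradient descent of Cai, Li and Li \cite{CLL}, which is our starting point. They choose a metric in which the truncated sampling operator is nearly isometric on the tangent spaces of the rank-one manifold, and they deduce fast linear convergence when $m\ge Cn$. The argument needs independent random vectors and a large constant $C$.

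Less is known for Fourier measurements. Guarantees for an arbitrary fixed signal use random masks whose number grows with $n$ \cite{CDP,GKK,HL}. A few masks are enough if they are designed to make selected coefficients interfere \cite{CESV,JEH}, but those methods depend on the design. Alternating projections converge locally with few coded patterns \cite{CFL}, which leaves open how to reach the region of convergence.

For Haar random matrices with orthonormal columns there is a precise prediction. Maillard, Loureiro, Krzakala and Zdeborov\'a \cite{MLKZ} found that message passing attains vanishing error once $m/n$ exceeds about $2.265$; see \cite{ZJVM} for a rigorous theory of spectrally initialized message passing with invariant designs. Simulations with Fourier and Hadamard matrices follow the Haar predictions \cite{MLKZ,DB}, and recovery thresholds for structured models appear among the open problems in \cite[Section 6]{Phasebook}. The universality theorems of \cite{DB,DLS,WZF} describe a fixed number of iterations, and so do not give exact recovery. A growing number of iterations is analyzed in \cite{CSX} for Gaussian matrices. This leads to the following question.
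\begin{center}
\emph{Can a fixed Fourier-type system be inverted exactly and quickly\\ at the sampling ratio predicted for Haar matrices?}
\end{center}

We show that it can when the signal is random. The contributions are as follows.
\begin{itemize}
\item \emph{Recovery guarantee.} For the incoherent group frames of Definition \ref{def:adm}, a Gaussian signal is recovered exactly, with high probability, at every ratio above the Haar threshold. This covers three explicit chirp masks, three random phase masks, and one Fourier transform of a signal with known random support.
\item \emph{State evolution.} For these deterministic frames, we prove a state evolution for nonlinear, slightly dithered message passing over as many as $c(\log n)^{1/4}$ steps.
\item \emph{Local convergence without near isometry.} At every fixed ratio above $2$, truncated amplitude flow converges from every point within relative distance $1/\operatorname{polylog}n$ of a typical signal.
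\end{itemize}
Some restriction on the signal is unavoidable, since all coordinate vectors have the same patterns under unimodular masks.

Section \ref{sec:model} defines the frames and the threshold. Section \ref{sec:alg} gives the algorithms and the main theorems. Section \ref{sec:lem} collects supporting lemmas, Section \ref{sec:proof} proves the theorems, and Section \ref{sec:conc} concludes. Scalar computations and the verification of the examples are in the appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\ip uv=\Re u^*v$, and $\Lt f=(\E\|f\|^2)^{1/2}$. Gradients are taken in real coordinates. Products and scalar functions of vectors act entrywise, and $\circ$ is the entrywise product of matrices. We put $\dist(z,x)=\min_\vartheta\|z-e^{\imath\vartheta}x\|$. Constants $C,c>0$ do not depend on $n$, which is taken large. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $Ce^{-c\log^2n}$. Throughout, $x\sim\mathcal{CN}(0,I_n)$, $\sg\sim\mathcal{CN}(0,1)$ is a scalar, and $\sy=|\sg|^2$.

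\section{Measurement Models and the Message-Passing Threshold}\label{sec:model}
\subsection{Admissible Frames}
Let $A$ be the matrix with rows $a_k^*$. We assume $\|a_k\|=1$ and $A^*A=\delta I$, where $\delta=m/n$ lies in a fixed interval $[\delta_0,\delta_1]$ with $\delta_0>2$. Put
\[
g=Ax,\qquad G=AA^*,\qquad P=G/\delta,\qquad \Psi=\frac{G-I}{\delta-1},\qquad \mu=\max_{k\ne l}|G_{kl}| .
\]
Then $P$ is the projection onto $\ran A$, and $\mu\ge m^{-1/2}$. The matrix $\Psi$ has zero diagonal and satisfies
\begin{equation}\label{eq:psi}
\|\Psi\|=1,\qquad \Psi g=g,\qquad P\Psi=P,\qquad (\delta-1)\Psi^2=I+(\delta-2)\Psi .
\end{equation}

\begin{definition}\label{def:adm}
A sequence of such frames, with $n\to\infty$, is \emph{admissible} if the following hold for a constant $b_0$ and a sequence $\varepsilon_n\to0$.
\begin{itemize}
\item[(A1)] A group of unitary matrices permutes the lines $\C a_k$, and each orbit is a tight frame of $\C^n$.
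\item[(A2)] $\mu\le n^{-1/2}\log^{b_0}n$.
\item[(A3)] $\|G\circ G\|\le1+\varepsilon_n$, and the second largest eigenvalue of $G\circ\bar G$ is at most $1+\varepsilon_n$.
\end{itemize}
\end{definition}
The largest eigenvalue of $G\circ\bar G$ is $\delta$, with constant eigenvector. Condition (A3) excludes real frames and direct sums, for which \eqref{eq:pr} has additional symmetries.

Each symmetry $U$ satisfies $AU=S_UA$, where $S_U$ is a permutation matrix times a diagonal unitary matrix. We use (A1) only through the following fact:
\begin{equation}\label{eq:sym}
(GRG)_{kk}=\tfrac1m\tr(GRG)\ \text{ for all $k$, whenever $R$ commutes with every $S_U$.}
\end{equation}
Indeed, $(GRG)_{kk}=a_k^*(A^*RA)a_k$ is constant on each orbit, and its average over a tight orbit is $\tr(A^*RA)/n$.

Unimodular masks $d_1,\dots,d_L$ on $\mathbb Z_n$ define the coded diffraction frame
\[
(Ax)_{r,k}=n^{-1/2}\sum_{j\in\mathbb Z_n} d_r(j)\,x_j\,e^{-2\pi\imath jk/n},\qquad \delta=L .
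\]
\begin{lemma}\label{lem:ex}
The following frames are admissible. In {\rm(b)} and {\rm(c)} this holds with probability $1-O(n^{-10})$, with $b_0=1$ and $\varepsilon_n=n^{-1/3}$.
\begin{itemize}
\item[\rm(a)] The three masks $1$, $e^{2\pi\imath j^2/n}$ and $e^{-2\pi\imath j^2/n}$, for odd $n$.
\item[\rm(b)] A fixed number $L\ge3$ of masks with independent entries uniform on the unit circle.
\item[\rm(c)] The matrix $A=n^{-1/2}(e^{-2\pi\imath jk/m})_{k\in\mathbb Z_m,\,j\in S}$, where $S$ contains each point of $\mathbb Z_m$ independently with a fixed probability $p\in(0,1/2)$, and $n=|S|$.
\end{itemize}
\end{lemma}

\subsection{The Threshold}
Let $\Xi\sim\mathcal{CN}(0,1/\gamma)$ be independent of $\sg$, and define
\begin{equation}\label{eq:thr}
M(\gamma)=\E\big|\sg-\E[\sg\mid\sy,\sg+\Xi]\big|^2,\qquad
\delta_*=\sup_{\gamma>0}\frac{1-M(\gamma)}{1-(1+\gamma)M(\gamma)} .
\end{equation}
Above $\delta_*$, the map $\gamma\mapsto(\delta-1)(1/M(\gamma)-1-\gamma)$ increases every $\gamma>0$. This map is the state evolution of Bayes-optimal message passing for Haar matrices, whose threshold is evaluated numerically as $2.265$ in \cite[Table 1]{MLKZ}. Our proofs use only \eqref{eq:thr} and the next bound.

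\begin{lemma}\label{lem:thr}
$2\le\delta_*\le2500/1029<2.43$.
\end{lemma}

\begin{lemma}\label{lem:den}
Let $\delta_0>\delta_*$ and $\bar\sigma>0$. There are $q\in(0,1)$ and, for $0<\sigma\le\bar\sigma$, functions $f_\sigma(y,\zeta)=\zeta\,h_\sigma(y,|\zeta|^2)$ with $h_\sigma$ real, such that the following hold. The derivatives of orders one to three of $(g,\zeta)\mapsto f_\sigma(|g|^2,\zeta)$ are bounded uniformly in $\sigma$. If $\Xi\sim\mathcal{CN}(0,\sigma^2)$ is independent of $\sg$, then $U_\sigma=f_\sigma(\sy,\sg+\Xi)-\sg$ satisfies
\begin{equation}\label{eq:den}
\E U_\sigma\bar\sg=\E U_\sigma\bar\Xi=0,\qquad \E|U_\sigma|^2\le q^2(\delta_0-1)\sigma^2 .
\end{equation}
\end{lemma}

We also fix two smooth functions on $[0,\infty)$. The function $\psi$ is eventually constant, the function $\omega\ge0$ has compact support in $(0,\infty)$, and
\begin{gather}
\E\psi(\sy)=0,\quad \E\,\sy\psi(\sy)=1,\quad \E\psi(\sy)^2<\delta_0-1,\quad \inf\psi>1-\delta_0,\label{eq:psidef}\\
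\E\omega(\sy)=2,\qquad \E\omega(\sy)^2<2\delta_0 .\label{eq:omega}
\end{gather}
Since $\delta_0>2$, they are obtained by smoothly truncating $y-1$ and the constant $2$ and renormalizing. Inside vector expressions, $\psi$ and $\omega$ stand for $\psi(y)$ and $\omega(y)$.

\section{Algorithms and Recovery Guarantees}\label{sec:alg}
\subsection{Initialization and Truncated Amplitude Flow}
Suppose $\delta_0>\delta_*$, and set
\[
\eta=1+\frac{\psi}{\delta-1},\qquad
\sigma_0^2=\frac{\E\,\sy(\psi(\sy)-1)^2}{\delta-1-\E\psi(\sy)^2},\qquad
\sigma_t^2=q^t\sigma_0^2,\qquad
\hat\epsilon_{t+1}^2=\sigma_{t+1}^2-\frac{\E|U_{\sigma_t}|^2}{\delta-1}.
\]
Here $c\le\sigma_0\le C$, and $\hat\epsilon_{t+1}^2\ge(q-q^2)\sigma_t^2$ by \eqref{eq:den}. The spectral step below follows \cite{MDXMW}. The iteration after it is vector approximate message passing \cite{SRF} with added Gaussian dither.

\begin{alg}[Initialization]\label{alg:init}\leavevmode
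\begin{enumerate}
\item Let $Y=A^*\operatorname{diag}(1-1/\eta(y_k))A$. Run $\lceil C\log n\rceil$ power iterations on $Y+CI$ from a Gaussian vector, and call the result $\hat z$.
\item Rescale $(a_k^*\hat z/\eta(y_k))_k$ to a vector $\hat\zeta^0$ of norm $\sqrt{m(1+\sigma_0^2)}$.
\item For $0\le t<T_2=\lceil C\log\log n\rceil$, draw a fresh $\hat\nu^{t+1}\sim\mathcal{CN}(0,I_m)$ and set
\[\hat\zeta^{t+1}=\Psi f_{\sigma_t}(y,\hat\zeta^t)+\hat\epsilon_{t+1}\hat\nu^{t+1}.\]
\item Return $z_0=A^*\hat\zeta^{T_2}/\delta$.
\end{enumerate}
\end{alg}

The second stage is truncated amplitude flow \cite{TAF} with unit step and a small truncation parameter $\theta$.

\begin{alg}[Truncated amplitude flow]\label{alg:taf}
For $t=0,1,\dots$, set $\mathbb I_t=\{k:|a_k^*z_t|\ge(1-\theta)\sqrt{y_k}\}$ and
\[
z_{t+1}=z_t-\frac1\delta\sum_{k\in\mathbb I_t}\big(|a_k^*z_t|-\sqrt{y_k}\big)\frac{a_k^*z_t}{|a_k^*z_t|}\,a_k .
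\]
\end{alg}

\subsection{Recovery Guarantee}
In the next three theorems the frames are admissible and $x\sim\mathcal{CN}(0,I_n)$. Constants may depend on $\delta_0,\delta_1,b_0$ and $(\varepsilon_n)$.

\begin{thm}[Initialization]\label{thm:init}
Let $\delta_0>\delta_*$ and $B>0$. The constants in Algorithm \ref{alg:init} can be chosen so that $\dist(z_0,x)\le\|x\|\log^{-B}n$ with probability $1-O(n^{-10})$.
\end{thm}

\begin{thm}[Local convergence]\label{thm:loc}
Let $\delta_0>2$. There are constants $\theta\in(0,1/2)$ and $B>0$ such that w.o.p.\ the following holds. For every $z_0$ with $\dist(z_0,x)\le\|x\|\log^{-B}n$, Algorithm \ref{alg:taf} satisfies
\[\dist(z_t,x)\le(1-\theta)^t\dist(z_0,x)\qquad\text{for all }t\ge0 .\]
\end{thm}

\begin{thm}[Exact recovery]\label{thm:main}
Let $\delta_0>\delta_*$. With probability $1-O(n^{-10})$ over the signal and the randomness of the algorithm, Algorithms \ref{alg:init} and \ref{alg:taf} give
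\[\dist(z_t,x)\le(1-\theta)^t\|x\|\qquad\text{for all }t\ge0 .\]
Relative error $\varepsilon\in(0,1)$ costs $O(\log(n/\varepsilon))$ products with $A$ and $A^*$, and $O(m\log(n/\varepsilon))$ further arithmetic operations and evaluations of scalar functions.
\end{thm}
\begin{proof}
Take $B$ from Theorem \ref{thm:loc} in Theorem \ref{thm:init}. Since Theorem \ref{thm:loc} is uniform in $z_0$, it applies to the output of Algorithm \ref{alg:init}. Each iteration uses one product with $A$ and one with $A^*$.
\end{proof}

Lemmas \ref{lem:ex} and \ref{lem:thr} and the fast Fourier transform give the following.

\begin{cor}\label{cor}
Theorem \ref{thm:main} applies to the three chirp masks in odd dimension, to three random phase masks, and to one Fourier transform with known random support of density $p<1/\delta_*$. In each case the cost is $O(n\log n\log(n/\varepsilon))$.
\end{cor}

The same holds for $x$ uniform on a sphere, because $\|x\|^2=\sum_ky_k/\delta$ is observed and the data can be rescaled by an independent radius.

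\begin{rem}[Two masks]\label{rem:two}
For any two orthonormal bases of $\C^n$, $n\ge2$, almost every signal has the same intensities as an inequivalent signal; compare \cite{FSC}. Indeed, the normalized intensities define a real analytic map $\mathbb{CP}^{n-1}\to\mathbb R^{2n-2}$ between manifolds of equal dimension. If its Jacobian vanishes identically, almost every point lies on a fiber of positive dimension. Otherwise almost every point maps to a regular value. The map is not onto, so its degree modulo two is zero, and each regular fiber has an even number of points.
\end{rem}

\section{Supporting Lemmas}\label{sec:lem}
A \emph{multiplier} is a bounded Lipschitz map $D$ from $\C$ to the real-linear operators on $\C$. It acts on $\C^m$ by $(Dv)_k=D(g_k)v_k$. It is \emph{centered} if $\E D(\sg)=0$ and \emph{even} if $D(-z)=D(z)$. Constants depend on multipliers only through their sup norms and Lipschitz constants.

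\subsection{Hermite Calculus for Frame Coefficients}
Let $\E_k$ average over $g_k$ with $x-g_ka_k$ held fixed. Put
\[\partial_k=\sum_j(a_k)_j\frac{\partial}{\partial x_j},\qquad \bar\partial_k=\sum_j\overline{(a_k)_j}\frac{\partial}{\partial\bar x_j}.\]
Their adjoints in $L^2$ are $\partial_k^*=g_k-\bar\partial_k$ and $\bar\partial_k^*=\bar g_k-\partial_k$, and
\begin{equation}\label{eq:comm}
[\partial_k,\partial_l^*]=\bar G_{kl},\qquad[\bar\partial_k,\bar\partial_l^*]=G_{kl},\qquad[\partial_k,\bar\partial_l^*]=[\bar\partial_k,\partial_l^*]=0 .
\end{equation}
The operator $N_k=\partial_k^*\partial_k+\bar\partial_k^*\bar\partial_k$ counts the Hermite degree in $g_k$, and its kernel is the range of $\E_k$. It commutes with the total degree operator $N$, and $\sum_kN_k=\delta N$ by tightness. We write $\cE(f)=\Lt{N^{1/2}f}^2=\frac12\E\|\nabla f\|^2$, summed over coordinates if $f$ is a vector. Spectral projections of $N_k$ do not increase $\cE$. Since $I-\E_k\preceq N_k$,
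\begin{equation}\label{eq:orth}
|\E\bar fr|\le\Lt{N_k^{1/2}f}\Lt r\qquad\text{if }\E_kr=0 .
\end{equation}

Call a random vector $u(x)\in\C^m$ \emph{locally centered} if $\E_ku_k=0$ for all $k$. For such $u$, put $\alpha_k=\bar\partial_kN_k^{-1}u_k$ and $\beta_k=\partial_kN_k^{-1}u_k$. Then
\[
u_k=\bar\partial_k^*\alpha_k+\partial_k^*\beta_k,\qquad \Lt\alpha^2+\Lt\beta^2\le\Lt u^2,\qquad \cE(\alpha)+\cE(\beta)\le\cE(u).
\]

\begin{lemma}\label{lem:id}
Let $u,u'$ be locally centered with finite energy, and let $\alpha',\beta'$ correspond to $u'$. Then
\[
\Big|\E u^*(G-I)u'-\sum_{k\ne l}\big(G_{kl}^2\,\E\bar\alpha_k\alpha'_l+|G_{kl}|^2\,\E\bar\beta_k\beta'_l\big)\Big|\le C\mu\sqrt{\cE(u)\cE(u')} .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:comm}, $\E\bar u_ku'_l$ equals $G_{kl}\E\bar\alpha_k\alpha_l'+\bar G_{kl}\E\bar\beta_k\beta'_l$ plus four terms of the type $\E\,\overline{\partial_l\beta_k}\,\partial_k\beta'_l$. Multiply by $G_{kl}$ and sum over $k\neq l$. The extra terms are bounded by Cauchy--Schwarz, using $|G_{kl}|\le\mu$ and $\sum_{k,l}\Lt{N_l^{1/2}\beta_k}^2=\delta\cE(\beta)$.
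\end{proof}

The next lemma says that a vector in $\ran A$ which varies slowly with $x$ and is orthogonal to $g$ has at most about a fraction $1/\delta$ of its energy in locally centered form. It plays the role of the orthogonality in the free group norm estimates of \cite{AO}.

\begin{lemma}\label{lem:key}
If $f=f(x)$ takes values in $\ran A$, then
\[
\sum_k\Lt{\E_kf_k}^2\ge\Big(1-\frac1\delta-o(1)\Big)\Lt f^2-\frac\delta m\Lt{g^*f}^2-C\mu\,\cE(f),
\]
where $o(1)$ does not depend on $f$.
\end{lemma}
\begin{proof}
Let $u_k=f_k-\E_kf_k$ and $\beta_0=\frac1m\sum_k\beta_k$. Lemma \ref{lem:id} and (A3) give
\[
\E u^*Gu\le(1+\varepsilon_n)\Lt u^2+\delta m\Lt{\beta_0}^2+C\mu\,\cE(f).
\]
Both $\E_k\beta_k$ and $\E_k[\bar g_kf_k]$ equal the coefficient of $g_k$ in the Hermite expansion of $f_k$. Hence $r_k=\beta_k-\bar g_kf_k$ is locally centered. Also $\Lt r^2\le C(\Lt f^2+\cE(f))$, because $\bar g_k=\bar\partial_k^*+\partial_k$. By \eqref{eq:orth} and $\cE(\beta_0)\le\cE(f)/m$,
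\[
m\Lt{\beta_0}^2=\E\bar\beta_0\Big(g^*f+\sum_kr_k\Big)\le\Lt{\beta_0}\Lt{g^*f}+\frac C{\sqrt m}\big(\Lt f^2+\cE(f)\big).
\]
The first term on the right is at most $\frac m2\Lt{\beta_0}^2+\frac1{2m}\Lt{g^*f}^2$. It follows that
\[
\Lt{Pu}^2\le\Lt u^2/\delta+R,\qquad R=o(1)\Lt f^2+\Lt{g^*f}^2/m+C\mu\,\cE(f).
\]
Now $\Lt u^2=\E u^*f\le\Lt{Pu}\Lt f$, so $\Lt u^4\le\Lt f^2(\Lt u^2/\delta+R)$. This implies $\Lt u^2\le\Lt f^2/\delta+\delta R$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:mean}
Fix $j$ and centered even multipliers $D_1,\dots,D_j$. For every deterministic $p$ with $\|p\|\le2$,
\[\|\E\,D_j\Psi D_{j-1}\cdots\Psi D_1p\|\le Cn^{-1/5}.\]
\end{lemma}
\begin{proof}
Let $X_1=D_1p$ and $X_{i+1}=D_{i+1}\Psi X_i$. Then $\|X_i\|\le C$, and $\cE(X_i)\le C$ by the product rule. Let $Q$ act on coordinate $k$ as the spectral projection of $N_k$ onto $[2,\infty)$. It suffices to prove that $\Lt{X_i-QX_i}\le Cn^{-1/5}$.

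If $\E_kv_k=v_k$ for all $k$, then $QD_iv=D_iv$, since $D_i$ is even and centered. In particular $QX_1=X_1$. For the induction step let $u_k=(I-\E_k)(\Psi X_i)_k$ and $u'=QX_i$. The vectors $\alpha',\beta'$ are locally centered, so by \eqref{eq:orth} the sum in Lemma \ref{lem:id} is at most $C\mu^2\sqrt m$ in modulus. Therefore
\[
\Lt u^2=\E u^*\Psi X_i\le C(\mu+\mu^2\sqrt m)+\Lt u\Lt{X_i-QX_i},
\]
and $\Lt u\le Cn^{-1/5}$ by (A2). Finally, $X_{i+1}-D_{i+1}u$ lies in the range of $Q$.
\end{proof}

\subsection{Concentration Inequalities}
We first bound the edge of the spectrum. The use of a trace exponential is as in matrix Poincar\'e inequalities \cite{ABY}.

\begin{lemma}\label{lem:edge}
Let $H$ be a symmetric positive definite multiplier with $\E H(\sg)^{-1}\preceq I$, and fix $\varepsilon>0$. Then w.o.p.
\[
\ip\xi{H\xi}+\frac\delta m|g^*\xi|^2\ge\Big(1-\frac1\delta-\varepsilon\Big)\|\xi\|^2\qquad\text{for all }\xi\in\ran A .
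\]
\end{lemma}
\begin{proof}
Let $\tilde g$ be the projection of $g$ onto the ball of radius $2\sqrt m$. Let $V\succeq0$ be the operator on the real space $\ran A$ with quadratic form $\ip\xi{H\xi}+\frac\delta m|\tilde g^*\xi|^2$. Its partial derivatives $V_1,\dots,V_{2n}$ in the real coordinates of $x$ satisfy $\sum_iV_i^2\preceq CI$. For the first term this is because $H(g_k)$ has bounded gradient. For the second, each partial derivative has norm $O(m^{-1/2})$.

In an eigenbasis of $V$, the inequality $|e^{-sa}-e^{-sb}|^2\le\frac12s^2(a-b)^2(e^{-2sa}+e^{-2sb})$ shows that the $i$th partial derivative of $e^{-sV}$ has squared Frobenius norm at most $s^2\tr(V_i^2e^{-2sV})$. So the columns of $e^{-sV}$ in a fixed orthonormal basis have total energy at most $Cs^2Z(s)$, where $Z(s)=\E\tr e^{-2sV}$.

By Cauchy--Schwarz and the assumption on $H$, we have $|\E_kf_k|^2\le\E_k\ip{f_k}{H(g_k)f_k}$ for every $f$. Summing Lemma \ref{lem:key} over the columns gives
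\[
-\tfrac12Z'(s)\ge\big(1-1/\delta-o(1)-C\mu s^2\big)Z(s)-e^{-cn}.
\]
The last term accounts for the event $\tilde g\ne g$. It is negligible for $s\le\log^2n$, since $Z(s)\ge e^{-Cs}$. Thus $Z(s)\le2n\,e^{-2s(1-1/\delta-\varepsilon/2)}$ at $s=\log^2n$. By Markov's inequality, $\lambda_{\min}(V)\le1-1/\delta-\varepsilon$ has probability at most $2ne^{-\varepsilon\log^2n}$.
\end{proof}

Call a subset of the unit ball of $\C^m$ \emph{$\varepsilon$-thin} if it contains $0$ and, for each $r>0$, is covered by at most $e^{\varepsilon/r^2}$ balls of radius $r$ in $\ell_\infty$. Maurey's argument, as used in \cite{RV}, shows that
\begin{equation}\label{eq:maurey}
\mathcal K_s=\{\Psi v:\ \|v\|\le1,\ |\operatorname{supp}v|\le s\}\quad\text{is}\quad(Cs\mu^2\log^2m)\text{-thin}.
\end{equation}
Indeed, $\mathcal K_s$ lies in the convex hull of the $4m$ vectors $\pm\sqrt{2s}\,\Psi e_l$ and $\pm\imath\sqrt{2s}\,\Psi e_l$, whose entries are at most $\mu\sqrt{2s}$ in modulus. For $r\ge\mu\sqrt{2s}$ one ball suffices. For smaller $r$, Hoeffding's inequality approximates each point by an average of $O(s\mu^2r^{-2}\log m)$ of these vectors.

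\begin{lemma}\label{lem:thin}
Fix $j\ge1$ and centered multipliers $D_1,\dots,D_j$, which are even if $j\ge2$. Let $\mathcal K,\mathcal K'$ be deterministic $(\log n)^{-2j-7}$-thin sets. Then w.o.p.
\[
\sup_{p\in\mathcal K,\ p'\in\mathcal K'}|\ip{p'}{D_j\Psi\cdots\Psi D_1p}|\le C/\log n .
\]
\end{lemma}
\begin{proof}
Write $\ell=\log n$. First fix $p,p'$ of norm at most $2$, and let $r=\|p\|_\infty$. Define $X_i$ as in Lemma \ref{lem:mean}. Put $Y_1=X_1$, which is centered and $L_1$-Lipschitz in $x$ with $L_1=Cr$. Define recursively
\[Y_{i+1}=D_{i+1}\operatorname{clip}\big(\Psi(Y_i-\E Y_i)\big),\]
where clip projects each coordinate onto the disc of radius $\ell L_i$. Then $Y_{i+1}$ is Lipschitz with constant $L_{i+1}=C\ell L_i$.

Let $\Delta_i$ be the norm of the part removed by clipping. It is $L_i$-Lipschitz, and $\E\Delta_i\le e^{-c\ell^2}$ by Gaussian concentration in each coordinate. Moreover,
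\[
\|X_{i+1}-Y_{i+1}\|\le C\big(\|X_i-Y_i\|+\|\E Y_i\|+\Delta_i\big),\qquad\|\E Y_i\|\le\|\E X_i\|+\E\|X_i-Y_i\| .
\]
By Lemma \ref{lem:mean} and induction, $\|\E Y_i\|\le Cn^{-1/5}$, and hence
\[
|\ip{p'}{X_j}|\le|\ip{p'}{Y_j-\E Y_j}|+C\sum_{i<j}\Delta_i+Cn^{-1/5}.
\]
Gaussian concentration now gives
\begin{equation}\label{eq:pair}
\mathbb P\big(|\ip{p'}{X_j}|>\ell^{-3}\big)\le C\exp(-c\,\ell^{-2j-4}r^{-2}).
\end{equation}
The transposed product has the same form, so \eqref{eq:pair} also holds with $r=\min(\|p\|_\infty,\|p'\|_\infty)$.

Let $\varepsilon=\ell^{-2j-7}$ and $r_i=2^{1-i}\sqrt\varepsilon$. In each of the two sets choose a $2r_i$-net for $\ell_\infty$ of size at most $e^{\varepsilon/r_i^2}$, equal to $\{0\}$ for $i=0$. Up to an error of norm $m^{-1/2}$, every point is a sum of $O(\ell)$ differences of consecutive net points. A difference at level $i$ has norm at most $2$ and entries at most $6r_i$. There are at most $e^{4\varepsilon/r_i^2}$ pairs of differences at given levels whose maximum is $i$. By \eqref{eq:pair} and a union bound, w.o.p.\ every pair contributes at most $\ell^{-3}$. Summing over the $O(\ell^2)$ pairs of levels finishes the proof.
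\end{proof}

The last lemma is a form of the second-order Poincar\'e inequality \cite{Cha,NPR}.

\begin{lemma}\label{lem:stein}
Let $X,W_1,\dots,W_d$ be centered real $C^2$ functions of a standard complex Gaussian vector. Suppose that their gradients have norm at most $L$, where $L\ge1$, and that the operator norms of their Hessians are at most $h$ in $L^2$.
\begin{itemize}
\item[\rm(a)] For $F\in C^1$, we have $\big|\E XF(W)-\sum_i\E[XW_i]\,\E\partial_iF(W)\big|\le CdLh\sup\|\nabla F\|$.
\item[\rm(b)] Let $Z$ be a centered Gaussian vector with $\E Z_i^2\le L^2$, whose covariance is entrywise within $\varepsilon$ of that of $W$. If $\|\nabla^2F(v)\|\le1+\|v\|$, then $|\E F(W)-\E F(Z)|\le Cd^3L(Lh+\varepsilon)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $(O_s)$ be the Ornstein--Uhlenbeck semigroup, and put $\tau_i=\frac12\int_0^\infty e^{-s}\ip{O_s\nabla X}{\nabla W_i}\,ds$. The Gaussian covariance formula gives $\E XF(W)=\sum_i\E\,\tau_i\partial_iF(W)$ and $\E\tau_i=\E XW_i$. Since $\Lt{\nabla\tau_i}\le Lh$, the Poincar\'e inequality gives $\Lt{\tau_i-\E\tau_i}\le Lh$. This proves (a).

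For (b), take $Z$ independent of $W$, and let $\tau_{ji}$ correspond to $X=W_j$. The derivative of $\E F(\sqrt sW+\sqrt{1-s}Z)$ in $s$ is $\frac12\sum_{i,j}\E(\tau_{ji}-\E Z_iZ_j)\partial_{ij}F$. Apply Cauchy--Schwarz and integrate over $[0,1]$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proof}
\subsection{Key Ingredients}
Let $\nu^0,\dots,\nu^T$ be independent $\mathcal{CN}(0,I_m)$ vectors, independent of $x$. Given maps $\varphi_t:\C^2\to\C$ and numbers $\epsilon_t>0$, consider
\begin{equation}\label{eq:prog}
\xi^0=\epsilon_0\nu^0,\qquad u^t=\varphi_t(g,\xi^t),\qquad\xi^{t+1}=\Psi u^t+\epsilon_{t+1}\nu^{t+1}\qquad(t<T).
\end{equation}
Its \emph{scalar model} is the centered circular Gaussian vector $(\Xi^0,\dots,\Xi^T)$, independent of $\sg$, with
\[
\E\,\Xi^s\bar\Xi^t=\frac{\E U^{s-1}\bar U^{t-1}}{\delta-1}+\epsilon_t^2\mathbf 1_{s=t},\qquad U^t=\varphi_t(\sg,\Xi^t),\quad U^{-1}=0 .
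\]

\begin{pro}[State evolution]\label{pro:se}
Let $T\ge\log\log n$ and $e^{-T}\le\epsilon_t\le e^T$. Suppose that $\varphi_t(e^{\imath\vartheta}v)=e^{\imath\vartheta}\varphi_t(v)$ for all $\vartheta$ and $v$, that the derivatives of $\varphi_t$ of orders one to three are bounded by $e^T$, and that $\E U^t\bar\sg=\E U^t\bar\Xi^t=0$. Then each $\xi^t$ is $e^{CT^2}$-Lipschitz in $\Omega=(x,\nu^0,\dots,\nu^T)$. Moreover, for every $k$ and every $F$ with $\|\nabla^2F(v)\|\le1+\|v\|$,
\[
\big|\E F(g_k,\xi^0_k,\dots,\xi^T_k)-\E F(\sg,\Xi^0,\dots,\Xi^T)\big|\le e^{CT^4}\mu .
\]
\end{pro}
\begin{proof}
The Lipschitz bound follows from the chain rule. Below, $K$ denotes quantities of the form $e^{CT^2}$ with $C$ independent of $t$. Multiplying $\Omega$ by a phase multiplies all $u^t,\xi^t$ by that phase. So these vectors are centered, and their unconjugated second moments with each other and with $\Omega$ vanish. Similarly, replacing $(x,\nu^s)$ by $(Ux,S_U\nu^s)$ replaces $u^t$ by $S_Uu^t$.

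Let $\varrho_t$ be the largest of the following numbers, over all $k$ and $s\le t$: the coherence $\mu$; the $L^2$ norms of $\|\nabla^2\Re\xi^s_k\|$ and $\|\nabla^2\Im\xi^s_k\|$; and the entrywise differences between the covariance of $(g_k,\xi_k^0,\dots,\xi_k^t)$ and that of the scalar model. Then $\varrho_0=\mu$. We prove $\varrho_{t+1}\le K^T\varrho_t$. The proposition then follows from Lemma \ref{lem:stein}(b).

\emph{Step 1: decorrelation.} In the scalar model $\E\nabla\varphi_s(\sg,\Xi^s)=0$, by the hypotheses and Gaussian integration by parts. Lemma \ref{lem:stein}(b) therefore gives $\|\E\nabla\varphi_s(g_k,\xi^s_k)\|\le K\varrho_t$ for $s\le t$. By Lemma \ref{lem:stein}(a),
\begin{equation}\label{eq:decor}
|\E Xu^s_k|\le K(\varrho_t+h)\qquad(s\le t)
\end{equation}
for every centered $X$ with gradient at most $K$ and Hessian at most $h$ in $L^2$.

Taking $X$ linear shows that each row of $R=\E u^t\Omega^*$ has norm at most $K\varrho_t$. The matrix $RR^*$ commutes with the $S_U$. By \eqref{eq:sym}, each row of $GR$ has norm $\|GR\|_F/\sqrt m$. Hence
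\begin{equation}\label{eq:rows}
\big\|\E(\Psi u^t)_k\,\Omega^*\big\|\le K\varrho_t\qquad\text{for every }k .
\end{equation}

\emph{Step 2: Hessians.} Let $X=\ip z{\xi^{t+1}_k}$ with $z\in\{1,\imath\}$. Let $b^s\in\C^m$ be the gradient of $X$ with respect to an additive perturbation of $u^s$. With $J_s$ the block diagonal Jacobian of $u^s$ in $\xi^s$, we have
\[
b^t=z\Psi e_k,\qquad b^{s-1}=\Psi J_s^{\top}b^s=\epsilon_s^{-1}\Psi\,\nabla_{\nu^s}X\qquad(1\le s\le t).
\]
By the last expression, integration by parts in $\nu^s$ and \eqref{eq:rows}, we get $\|\E b^{s-1}\|\le K\varrho_t$. This is where the dither is needed. For directions $v,v'$ the chain rule gives
\[
\partial_v\partial_{v'}X=\sum_{s\le t}\sum_l\ip{b^s_l}{\nabla^2\varphi_s[\partial_v(g_l,\xi_l^s),\partial_{v'}(g_l,\xi_l^s)]} .
\]
From this formula, and from differentiating the recursion for $b^s$, we obtain in operator norm
\[
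\|\nabla^2X\|\le K\sum_{s\le t}\|b^s\|_\infty,\qquad \|\nabla b^s\|\le K\sum_{r>s}\|b^r\|_\infty .
\]
Let $B_s$ be the $L^p$ norm of $\|b^s\|_\infty$, with $p=\log m$. Apply the Gaussian inequality $\|f-\E f\|_{L^p}\le C\sqrt p\,\|\nabla f\|_{L^p}$ to each coordinate of $b^s$. Since $m^{1/p}=e$ and $\sqrt p\le K$, this gives $B_s\le K\varrho_t+K\sum_{r>s}B_r$ for $s<t$. Also $B_t\le\mu$. Thus all $B_s$, and the Hessian of $X$ in $L^2$, are at most $K^T\varrho_t$.

\emph{Step 3: covariances.} Write $\approx$ for equality up to $K^T\varrho_t$, and let $r,s\le t$. By \eqref{eq:rows}, the covariances of $(\Psi u^t)_k$ with $g_k$ and with the dithers are $\approx0$. By Step 2 and \eqref{eq:decor}, $\E u^s_k\overline{(\Psi u^r)_k}\approx0$. By Lemma \ref{lem:stein}(b), $\E u^t_k\bar u^s_k\approx a:=\E U^t\bar U^s$. Since $G=I+(\delta-1)\Psi$ and $G^2=\delta G$, applying \eqref{eq:sym} to $\E u^t(u^s)^*$ gives
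\[
a+(\delta-1)^2\,\E(\Psi u^t)_k\overline{(\Psi u^s)_k}\approx\E(Gu^t)_k\overline{(Gu^s)_k}=\frac\delta m\,\E(u^s)^*Gu^t\approx\delta a .
\]
So $\E(\Psi u^t)_k\overline{(\Psi u^s)_k}\approx a/(\delta-1)$, as in the scalar model. This proves $\varrho_{t+1}\le K^T\varrho_t$.
\end{proof}

For the second ingredient, let $\phi=g/|g|$, and let $\cR\xi=\Re(\bar\phi\,\xi)\in\mathbb R^m$ be the linearization of the amplitudes. Put $\Pi\xi=\phi\,\cR\xi$ and $D=I-\omega\Pi$. By \eqref{eq:omega}, $D$ is a symmetric, even and centered multiplier, and
\begin{equation}\label{eq:D}
\E D(\sg)^2=\kappa I,\qquad\kappa=\tfrac12\E\omega(\sy)^2-1<\delta_0-1 .
\end{equation}
The space $\ran A$ may contain sparse vectors, so a lower bound on $\cR$ need not survive the deletion of a small set of rows. We show that it survives if only negative entries are deleted.

\begin{pro}[One-sided restricted lower bound]\label{pro:rlb}
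There are $c_1\in(0,1)$ and $B_1>0$ such that w.o.p.
\[\|\cR\xi+w\|\ge c_1\|\xi\|\]
for all $\xi\in\ran A$ with $\Im g^*\xi=0$, and all $w\in[0,\infty)^m$ with at most $s=n\log^{-B_1}n$ nonzero entries.
\end{pro}
\begin{proof}
\emph{Step 1: the case $w=0$.} By Cauchy--Schwarz and \eqref{eq:omega}, $\pi_0=\mathbb P(\omega(\sy)=0)<1-2/\delta_0$. Fix $h_0$ with $(1+\pi_0)/2<h_0<1-1/\delta_0$, and let $H=h_0I+h_1\omega\Pi$. As $h_1\to\infty$, $\E H(\sg)^{-1}$ tends to $\frac{1+\pi_0}{2h_0}I$. So Lemma \ref{lem:edge} applies for a large constant $h_1$. If $\Im g^*\xi=0$, then $|g^*\xi|\le\|g\|\|\cR\xi\|$, and $\|g\|\le2\sqrt m$ w.o.p. It follows that w.o.p.
\begin{equation}\label{eq:coer}
\|\cR\xi\|\ge c_2\|\xi\|\qquad\text{for all }\xi\in\ran A\text{ with }\Im g^*\xi=0 .
\end{equation}

\emph{Step 2: test vectors.} Fix an integer $j$, to be chosen last. The constants $C$ below do not depend on $j$. Call a vector \emph{sparse} if it has at most $s'=s\log^2n$ nonzero entries. By (A2) and \eqref{eq:maurey}, we can choose $B_1=B_1(j)$ so that Lemma \ref{lem:thin} applies on $\mathcal K_{s'}$ to products of up to $2j$ multipliers. All $o(1)$ terms below are then uniform, w.o.p.

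Let $w'$ be a sparse real unit vector, and put $v_i=(\Psi D)^i\Psi(\phi w')$. By \eqref{eq:psi},
\[
(\delta-1)\|v_{i+1}\|^2=\kappa\|v_i\|^2+\ip{v_i}{(D^2-\kappa I)v_i}+(\delta-2)\ip{v_i}{D\Psi Dv_i}.
\]
For $i<j$ the last two terms are $o(1)$ by Lemma \ref{lem:thin}. Hence $\|v_i\|\le\varrho^i+o(1)$ for $i\le j$, where $\varrho^2=\kappa/(\delta_0-1)<1$.

The sum $v=\sum_{i<j}v_i$ satisfies $\|v\|\le C$ and $\Psi(\phi w'+Dv)=v+v_j$. Applying $P$ and using $P\Psi=P$ gives
\[
P(\phi\lambda)=Pv_j,\qquad\text{where }\lambda=w'-\omega\,\cR v .
\]
Thus $\|\lambda\|\le C$, and $|\ip\lambda{\cR\xi}|=|\ip{v_j}\xi|\le\varrho^j+o(1)$ for every unit vector $\xi\in\ran A$.

\emph{Step 3: positivity.} Suppose that a pair $\xi,w$ with $\|\xi\|=1$ violates the claim. Then $\|w\|\le2$ and $|\ip\lambda w|\le Cc_1+\varrho^j+o(1)$. Put $p=\Psi(\phi\omega w)$. By Lemma \ref{lem:thin}, $\ip{v_i}{\phi\omega w}=o(1)$ for $1\le i<j$, while $\ip{v_0}{\phi\omega w}=\ip{w'}{\cR p}$. Therefore
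\begin{equation}\label{eq:test}
|\ip{w'}{w-\cR p}|\le\varepsilon\|w'\|\quad\text{for all sparse real }w',\qquad\varepsilon=Cc_1+2\varrho^j .
\end{equation}

Let $\tau=(s\log n)^{-1/2}$ and $p'=(|p|-\tau)_+$. The vector $p'$ is sparse because $\|p\|\le C$. The map $p\mapsto p'$ is an entrywise contraction fixing $0$, so $p/C$ and $p'/C$ both range over deterministic thin sets. Multiplication by $\omega\bar\phi$ is a centered multiplier. Lemma \ref{lem:thin} with one multiplier thus gives $\ip{\omega p'}{\cR p}=o(1)$. Taking $w'=\omega p'$ in \eqref{eq:test}, we get
\[
\sum_k\omega_kw_k|p_k|\le\ip{\omega p'}w+C\tau\sqrt s\le C\varepsilon .
\]
Next take $w'=\omega w$. Since $w\ge0$, this gives $\sum_k\omega_kw_k^2\le\sum_k\omega_kw_k|p_k|+C\varepsilon\le C\varepsilon$. Hence $\|p\|\le\|\omega w\|\le C\sqrt\varepsilon$. Finally, $w'=w$ gives $\|w\|\le\|p\|+\varepsilon$. So $\|\cR\xi\|\le c_1+\varepsilon+C\sqrt\varepsilon$. This contradicts \eqref{eq:coer} if $c_1$ is small and $j$ is large.
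\end{proof}

\subsection{Proof of Theorem \ref{thm:init}}
\emph{The spectral gap.} By \eqref{eq:psidef}, $c\le\eta\le C$, $\E\eta=1$ and $(1-1/\delta)\E\eta^2\le1-c$. For a small constant $s>0$, the multiplier $H=(1/\eta-s)\,\E[\eta/(1-s\eta)]$ has $\E H^{-1}=I$. By Lemma \ref{lem:edge}, w.o.p.\ every unit vector $\xi\in\ran A$ with $g^*\xi=0$ satisfies
\[
\ip\xi{\xi/\eta}\ge s+\frac{1-1/\delta-s^2}{1+s\E\eta^2+O(s^2)}\ge1-\frac1\delta+c .
\]
Hence $z^*Yz\le(1-c)\|z\|^2$ whenever $x^*z=0$, and $\lambda_2(Y)\le1-c$. Also $\|Y\|\le C$.

\emph{The leading eigenvector.} Following an idea of \cite{MV}, we approximate it by an auxiliary iteration that starts from the signal. Let $T_1=\lceil(\log\log n)^2\rceil$ and $T=T_1+T_2$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. In \eqref{eq:prog}, take $\epsilon_0=\sigma_0$ and, for $t<T_1$,
\[
\varphi_t(g,\xi)=\sqrt{1-e^{-T_1}}\,\Big[(\psi(|g|^2)-1)g+\psi(|g|^2)\,\chi(|\xi|/T_1)\,\xi\Big].
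\]
The orthogonality conditions hold by \eqref{eq:psidef}. Choose $\epsilon_{t+1}$ so that $\E|\Xi^{t+1}|^2=\sigma_0^2$. By the definition of $\sigma_0$, this means $\epsilon_{t+1}^2=\sigma_0^2e^{-T_1}+O(e^{-cT_1^2})$. For the remaining steps take
\[
\varphi_{T_1+t}(g,\xi)=f_{\sigma_t}(|g|^2,g+\xi)-g,\qquad\epsilon_{T_1+t+1}=\hat\epsilon_{t+1}\qquad(0\le t<T_2).
\]
Then $\E|\Xi^{T_1+t}|^2=\sigma_t^2$, and by Lemma \ref{lem:den} all hypotheses of Proposition \ref{pro:se} hold. Its error is $n^{-1/2+o(1)}$ and its Lipschitz constant is $n^{o(1)}$.

Put $\zeta^t=g+\xi^t$. By the proposition and Gaussian concentration, the vectors $\xi^t$, $\zeta^t$, $\xi^{t+1}-\xi^t$ and $(1-\chi(|\xi^t|/T_1))\xi^t$ have root mean square entries within $n^{-1/6}$ of their values in the scalar model, w.o.p. In that model, for $1\le t<T_1$,
\[
\E|\Xi^{t+1}-\Xi^t|^2\le\frac{\E\psi(\sy)^2}{\delta-1}\,\E|\Xi^t-\Xi^{t-1}|^2+Ce^{-T_1},
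\]
and the ratio on the right is at most $1-c$.

Write $\simeq$ for equality up to a vector of norm $e^{-cT_1}\sqrt m$, and let $\zeta=\zeta^{T_1}$. We have shown that $\zeta\simeq\zeta^{T_1-1}$. Since $\Psi g=g$, the recursion gives $\zeta\simeq\Psi(\psi\zeta^{T_1-1})\simeq\Psi(\psi\zeta)$. For $z=A^*((\eta-1)\zeta)$ it follows that
\[
Az=\Psi(\psi\zeta)+(\eta-1)\zeta\simeq\eta\zeta,\qquad Yz\simeq z,\qquad c\sqrt m\le\|z\|\le C\sqrt m .
\]
By the spectral gap, $\lambda_1(Y)=1+o(1)$, and the leading eigenvector makes an angle at most $e^{-cT_1}$ with $z$. A normalized Gaussian start has overlap at least $n^{-6}$ with this eigenvector with probability $1-O(n^{-10})$. The power method then finds it to accuracy $1/n$. Thus $\hat\zeta^0\simeq e^{\imath\vartheta}\zeta^{T_1}$ for a phase $\vartheta$.

\emph{The nonlinear steps.} The dithers $\hat\nu^t$ are rotation invariant and independent of $x,\nu^0,\dots,\nu^{T_1}$ and $\vartheta$. So we may take $\nu^{T_1+t}=e^{-\imath\vartheta}\hat\nu^t$ for $t\ge1$. Then $e^{-\imath\vartheta}\hat\zeta^t$ and $\zeta^{T_1+t}$ obey the same $C$-Lipschitz recursion. Since $Az_0=P\hat\zeta^{T_2}$,
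\[
\frac{\|Az_0-e^{\imath\vartheta}g\|}{\sqrt m}\le\sigma_0q^{T_2/2}+n^{-1/6}+C^{T_2}e^{-cT_1}.
\]
The right side is $o(\log^{-B}n)$ if the constant in $T_2$ is large enough. As $\|g\|\ge\sqrt m/2$ w.o.p., the theorem follows.\qed

\subsection{Proof of Theorem \ref{thm:loc}}
Let $\theta=c_1^2/16$, $\tau=\log^{-B_1}n$ and $B=2B_1$. The norm of the vector $(2-|g|/\tau)_+$ is $C/\tau$-Lipschitz in $x$ and has second moment at most $16\tau^2m$. So w.o.p.\ at most $C\tau^2m$ indices have $|g_k|\le\tau$. We work on this event, the event $\|g\|\le2\sqrt m$, and the event of Proposition \ref{pro:rlb}.

Suppose $\dist(z_t,x)\le\tau^2\|x\|$. The iteration commutes with global phases, so we may assume that $\|z_t-x\|=\dist(z_t,x)$. Let $\zeta=Az_t$, $\xi=\zeta-g$ and $d=|\zeta|-|g|$. Then $\Im g^*\xi=0$. If $\vartheta_k$ is the angle between $\zeta_k$ and $g_k$, then for $k\in\mathbb I_t$
\[
\ip{\zeta_k/|\zeta_k|}{\xi_k}=d_k+|g_k|(1-\cos\vartheta_k),\qquad|\xi_k|^2\ge|g_k|^2(1-\cos\vartheta_k),\qquad d_k\ge-\theta|g_k| .
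\]
Hence $d_k\ip{\zeta_k/|\zeta_k|}{\xi_k}\ge d_k^2-\theta|\xi_k|^2$. The update reads $Az_{t+1}=\zeta-P(\mathbf 1_{\mathbb I_t}d\,\zeta/|\zeta|)$. Expanding the square gives
\begin{equation}\label{eq:desc}
\|Az_{t+1}-g\|^2\le(1+2\theta)\|\xi\|^2-\|\mathbf 1_{\mathbb I_t}d\|^2 .
\end{equation}

The set $S=\{k:|\xi_k|>\theta|g_k|\}$ has at most $C\tau^2m+\|\xi\|^2/(\theta\tau)^2\le C\tau^2m\le s$ elements. Let $\rho=\cR\xi$ and $w=\mathbf 1_S\max(-\rho,0)$. There are three cases.
\begin{itemize}
\item If $k\notin S$, then $k\in\mathbb I_t$ and $0\le d_k-\rho_k\le|\xi_k|^2/|g_k|\le\theta|\xi_k|$.
\item If $k\in S$ and $\rho_k>0$, then $d_k\ge\rho_k$ by convexity of the modulus, and $k\in\mathbb I_t$.
\item If $k\in S$ and $\rho_k\le0$, then $\rho_k+w_k=0$.
\end{itemize}
In each case $|\rho_k+w_k|\le\mathbf 1_{\mathbb I_t}(k)|d_k|+\theta|\xi_k|$. Proposition \ref{pro:rlb} therefore gives $\|\mathbf 1_{\mathbb I_t}d\|\ge(c_1-\theta)\|\xi\|$. Since $(c_1-\theta)^2\ge4\theta$, \eqref{eq:desc} yields $\dist(z_{t+1},x)\le(1-\theta)\dist(z_t,x)$. Induction on $t$ completes the proof.\qed

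\section{Conclusions}\label{sec:conc}
For admissible deterministic frames, a random signal can be recovered exactly at every ratio above the Haar message-passing threshold, with $O(\log(n/\varepsilon))$ matrix-vector products for accuracy $\varepsilon$. In particular, three chirp masks suffice in large odd dimension.

Several questions remain. We have not shown that efficient recovery is impossible below $\delta_*$. Theorem \ref{thm:main} says that the algorithm returns the true signal, but it does not exclude other, distant solutions of \eqref{eq:pr}. Conversely, Remark \ref{rem:two} concerns uniqueness and does not bound the success probability of an estimator. Finally, we have not treated noise or non-isotropic signals, and the constants have not been optimized for practical dimensions.

\begin{thebibliography}{99}\small
\bibitem{AO} C. Akemann and P. Ostrand. Computing norms in group $C^*$-algebras. \emph{Amer. J. Math.} 98, 1976.
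\bibitem{Phasebook} M. Allain et al. Phasebook: a survey of selected open problems in phase retrieval. arXiv:2505.15351.
\bibitem{ABY} R. Aoun, M. Banna and P. Youssef. Matrix Poincar\'e inequalities and concentration. \emph{Adv. Math.} 371, 2020.
\bibitem{CLL} J.-F. Cai, H. Li and J. Li. Weighted Riemannian optimization for solving quadratic equations from Gaussian magnitude measurements. arXiv:2604.13678.
\bibitem{CESV} E. Cand\`es, Y. Eldar, T. Strohmer and V. Voroninski. Phase retrieval via matrix completion. \emph{SIAM J. Imaging Sci.} 6, 2013.
\bibitem{CDP} E. Cand\`es, X. Li and M. Soltanolkotabi. Phase retrieval from coded diffraction patterns. \emph{Appl. Comput. Harmon. Anal.} 39, 2015.
\bibitem{WF} E. Cand\`es, X. Li and M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{CSV} E. Cand\`es, T. Strohmer and V. Voroninski. PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. \emph{Comm. Pure Appl. Math.} 66, 2013.
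\bibitem{Cha} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 2009.
\bibitem{CFL} P. Chen, A. Fannjiang and G.-R. Liu. Phase retrieval with one or two diffraction patterns by alternating projections with the null initialization. \emph{J. Fourier Anal. Appl.} 24, 2018.
\bibitem{TWF} Y. Chen and E. Cand\`es. Solving random quadratic systems of equations is nearly as easy as solving linear systems. \emph{Comm. Pure Appl. Math.} 70, 2017.
\bibitem{CSX} Y. Chen, Y. Shen and X. Xu. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654.
\bibitem{DB} R. Dudeja and M. Bakhshizadeh. Universality of linearized message passing for phase retrieval with structured sensing matrices. arXiv:2008.10503.
\bibitem{DLS} R. Dudeja, Y. Lu and S. Sen. Universality of approximate message passing with semirandom matrices. \emph{Ann. Probab.} 51, 2023.
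\bibitem{FSC} S. Flammia, A. Silberfarb and C. Caves. Minimal informationally complete measurements for pure states. \emph{Found. Phys.} 35, 2005.
\bibitem{GKK} D. Gross, F. Krahmer and R. Kueng. Improved recovery guarantees for phase retrieval from coded diffraction patterns. \emph{Appl. Comput. Harmon. Anal.} 42, 2017.
\bibitem{HL} G. Huang and S. Li. PhaseLift for coded diffraction patterns: optimal sampling rate. arXiv:2608.02450.
\bibitem{JEH} K. Jaganathan, Y. Eldar and B. Hassibi. Phase retrieval with masks using convex optimization. \emph{IEEE ISIT}, 2015.
\bibitem{MDXMW} J. Ma, R. Dudeja, J. Xu, A. Maleki and X. Wang. Spectral method for phase retrieval: an expectation propagation perspective. \emph{IEEE Trans. Inform. Theory} 67, 2021.
\bibitem{MLKZ} A. Maillard, B. Loureiro, F. Krzakala and L. Zdeborov\'a. Phase retrieval in high dimensions: statistical and computational phase transitions. \emph{NeurIPS}, 2020. arXiv:2006.05228.
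\bibitem{MV} M. Mondelli and R. Venkataramanan. Approximate message passing with spectral initialization for generalized linear models. \emph{AISTATS}, 2021.
\bibitem{NPR} I. Nourdin, G. Peccati and G. Reinert. Second order Poincar\'e inequalities and CLTs on Wiener space. \emph{J. Funct. Anal.} 257, 2009.
\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 2008.
\bibitem{SRF} P. Schniter, S. Rangan and A. Fletcher. Vector approximate message passing for the generalized linear model. \emph{Asilomar Conference}, 2016.
\bibitem{TAF} G. Wang, G. Giannakis and Y. Eldar. Solving systems of random quadratic equations via truncated amplitude flow. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem{WZF} T. Wang, X. Zhong and Z. Fan. Universality of approximate message passing algorithms and tensor networks. \emph{Ann. Appl. Probab.} 34, 2024.
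\bibitem{ZJVM} Y. Zhang, H. C. Ji, R. Venkataramanan and M. Mondelli. Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing. arXiv:2602.09240.
\end{thebibliography}

\section{Appendix}
\subsection{Scalar Lemmas}
\begin{proof}[Proof of Lemma \ref{lem:thr}]
Let $\zeta=\sg+\Xi$, $r=1/(1+\gamma)$ and $M=M(\gamma)$. Given $\zeta$, the variable $\sg$ is $\mathcal{CN}(p,r)$, where $|p|^2=r\gamma E$ and $E$ is a standard exponential variable. Conditionally on $\zeta$, the variance of $\sy$ is $2r|p|^2+r^2$, and its covariance with $\sg$ is $rp$. Linear regression on $\sy$ therefore gives
\[
M\le r(1-\gamma J),\qquad J=\E\frac E{1+2\gamma E}.
\]
So the denominator in \eqref{eq:thr} is positive, and the ratio there is at most $(1+1/J)/(1+\gamma)$. By Cauchy--Schwarz,
\[
\frac1J\le\frac{\E\,E(1+2\gamma E)e^{-4E/3}}{(\E\,Ee^{-2E/3})^2}=\frac{625}{441}+\frac{2500}{1029}\gamma .
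\]
Since $1+625/441<2500/1029$, the upper bound follows.

The component of $\sg$ perpendicular to $\zeta$ has variance $r/2$. By reflection, it has mean zero given $(\sy,\zeta)$. Hence $M\ge r/2$, and the ratio in \eqref{eq:thr} is at least $2(1-r)$. Let $\gamma\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:den}]
First let $\sigma$ be small. Take a smooth, compactly supported $\chi$ that equals $1$ near the support of $\omega$, and put
\[
f^\circ(y,\zeta)=\zeta-\frac{\omega(y)}{2y}\,(|\zeta|^2-y)\,\chi(|\zeta|^2)\,\zeta .
\]
Then $f^\circ(\sy,\sg+\Xi)=\sg+D(\sg)\Xi+O(|\Xi|^2)$. Since $D$ is centered, $\E f^\circ\bar\sg=1+O(\sigma^2)$ and $\E f^\circ\bar\Xi=O(\sigma^3)$. Both are real by symmetry. So the two equalities in \eqref{eq:den} hold for $f_\sigma=a_1f^\circ+a_2\zeta$, with real coefficients satisfying $a_2=O(\sigma)$ and $a_1+a_2=1+O(\sigma^2)$. By \eqref{eq:D}, $\E|U_\sigma|^2=(\kappa+O(\sigma))\sigma^2$. This settles an interval $(0,\sigma']$.

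Now let $\sigma\in[\sigma',\bar\sigma]$, $\gamma=\sigma^{-2}$ and $\zeta=\sg+\Xi$. By symmetry, $\hat\sg=\E[\sg\mid\sy,\zeta]$ has the form $\zeta h(\sy,|\zeta|^2)$ with $h$ real. We have $\E\hat\sg\bar\sg=1-M$ and $\E\hat\sg\bar\zeta=1$, so $\E\hat\sg\bar\Xi=M$. It follows that
\[
f=\frac{\hat\sg-\gamma M\zeta}{1-(1+\gamma)M}
\]
satisfies the two equalities in \eqref{eq:den}, and
\[
\E|f-\sg|^2=\frac M{1-(1+\gamma)M}\le(\delta_*-1)\sigma^2 .
\]
Approximate $\hat\sg$ in $L^2$ by replacing $h$ with a smooth compactly supported function. Then restore the equalities by adjusting the two linear coefficients, which solve a nonsingular system. Since $\delta_*<\delta_0$, the inequality in \eqref{eq:den} holds strictly with a fixed $q<1$. The same $h$ works for nearby $\sigma$, so by compactness finitely many choices of $h$ suffice. This gives uniform derivative bounds.
\end{proof}

\subsection{Verification of the Examples}
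\begin{proof}[Proof of Lemma \ref{lem:ex}]
In (a) and (b), modulations act transitively on each of the orthonormal bases, which gives (A1). The diagonal blocks of $G$, $G\circ\bar G$ and $G\circ G$ are identity matrices. For $r\ne s$, let $v=d_r\bar d_s$ and consider
\[
\frac1n\sum_jv(j)e^{-2\pi\imath jh/n},\qquad\frac1n\sum_jv(j+h)\bar v(j),\qquad\frac1n\sum_jv(j)v(h-j)\qquad(h\in\mathbb Z_n).
\]
The first sums are the entries of block $(r,s)$ of $G$. The second and third are the eigenvalues of the corresponding circulant blocks of $G\circ\bar G$ and $G\circ G$. At frequency $h=0$, the matrix $G\circ\bar G$ reduces to the all-ones matrix of size $L$, with eigenvalues $L,0,\dots,0$. So it suffices to bound all the sums except the second one at $h=0$.

In (a), $v(j)=e^{2\pi\imath aj^2/n}$ with $a\in\{\pm1,\pm2\}$, and $2a$ is invertible modulo $n$. The first and third sums are Gauss sums of modulus $n^{-1/2}$, and the second vanishes for $h\ne0$. In (b), all these sums have mean zero. By the bounded differences inequality, they are $O(\sqrt{\log n/n})$ with probability $1-O(n^{-10})$.

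In (c), modulations act transitively on the whole frame. The off-diagonal entries of $G$ are $\frac1n\sum_{j\in S}e^{-2\pi\imath jh/m}$ with $h\ne0$. The eigenvalues of $G\circ\bar G$ are $\frac m{n^2}|S\cap(S+h)|$, and those of $G\circ G$ are $\frac m{n^2}|S\cap(h-S)|$. By bounded differences, these entries are $O(\sqrt{\log n/n})$, and these eigenvalues are $1+O(\sqrt{\log n/n})$, apart from the eigenvalue $\delta$ of $G\circ\bar G$ at $h=0$.
\end{proof}
\end{document}
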